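\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{\LARGE\bf A Short Proof of Convergence for\\ Linear Classifiers Under Infinite Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Glasserman and Li on linear classifiers
trained with a fixed minority sample and a growing majority sample: almost surely,
the intercept tends to $-\infty$ and the slope tends to the unique solution of an
exponential tilting equation. The original proof bounds the minimizer of the
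empirical loss and then identifies its limit points. We instead solve the tilting
equation first, shift the intercept by the logarithm of the majority sample size,
and prove one inequality for the gradient of the loss on a fixed ball around the
solution. Existence and convergence of the minimizer both follow. The only limit
theorem needed from probability is the strong law of large numbers, applied to three
fixed functions. The argument also removes two hypotheses, weakens two others, and
determines the intercept up to a vanishing error.
\end{abstract}

\baselineskip18pt

\section{Introduction}

In many classification problems, additional data can be collected from only one of the
two classes. A card issuer records legitimate purchases continually but confirms few
cases of fraud, and an ecologist can sample any number of background locations but
has only a short list of sightings of a rare species. It is then natural to ask what
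happens to a fitted classifier as the majority sample size $N$ grows and the minority
sample stays the same.

Owen \cite{owen} answered this question for logistic regression, with the sum over the
majority sample replaced by its expectation. The intercept diverges, and the slope
converges to the parameter that exponentially tilts the majority distribution to the
minority mean. Glasserman and Li \cite{gl} proved an almost sure version for the
empirical loss itself, and for a large family of the losses introduced by Eguchi and
Copas \cite{eguchi}. Each loss is specified by a weight function, and the limiting
slope depends on the weight only through the exponential growth rate $\lambda$ of its
left tail.

The proof in \cite{gl}, which is the only proof of the general theorem known to us,
follows the random minimizer. It shows that the minimizer exists, that its intercept
diverges, that its slope stays bounded, and that all fitted scores eventually lie in
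the left tail of the weight function. It then passes to the limit along subsequences.
These steps take ten auxiliary results, with separate arguments for bounded and
unbounded weights, and they draw on the Hewitt--Savage law and on an almost sure bound
for sample maxima. (Our comparisons and numbering refer to the arXiv version of
\cite{gl} revised in October 2022.)

We prove the full theorem by starting from the limit, which is deterministic and easy
to locate. After the intercept is shifted by $\log N$, the loss involves a rescaled
weight function that converges to $e^{-\lambda s}$. The key observation is that the
assumption making the loss convex already traps every rescaled weight between $1$ and
$e^{-s}$, on the whole real line. We can therefore replace the weight by an
exponential without knowing where the scores fall. For an exponential weight, a direct
calculation places a local minimizer near the limit, and convexity makes it global.
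The argument consists of two short deterministic lemmas and about a page of proof. It
uses no result from \cite{gl} or \cite{owen}.

Several of the ingredients have precedents. For logistic regression, the shift by
$\log N$ and the resulting Poisson process likelihood appear in Warton and Shepherd
\cite{warton}; see also Fithian and Hastie \cite{fithian} and Barthelm\'e and Chopin
\cite{barthelme}. Sei \cite{sei} rescales general link functions in a similar way, and
uses the locally uniform convergence of monotone functions as we do, to obtain limits
of binomial regression models; he leaves convergence of the estimators as a conjecture.
Goldman and Zhang \cite{goldman} compare the logistic gradient with its exponential
counterpart to study asymptotic normality, relying on Owen's bounds for the estimator.
Using convexity to confine a minimizer to a small ball is a standard method, presented
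in Hjort and Pollard \cite{hjort}, and locating a root through the sign of a radial
derivative goes back at least to Aitchison and Silvey \cite{aitchison}. Our
contribution is to show that, with the bound on the rescaled weights and an explicit
bound on the limit, a local argument of this kind replaces all of the global estimates
in \cite{gl}.

The shorter proof needs less. We do not require the majority distribution to surround
each minority observation, a hypothesis that excludes indicator features, and we do not
need the right-tail condition on the weight. The left-tail condition reduces to a
pointwise limit, and a smaller exponential moment suffices.

Section~\ref{s:setup} defines the loss, and Section~\ref{s:existence} constructs the
limiting coefficients. Section~\ref{s:main} states the convergence theorem and derives
the theorem of \cite{gl} from it. Section~\ref{s:examples} gives examples, and
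Section~\ref{s:conc} concludes. The two appendices contain the complete proofs.

\section{Discriminant Functions}
\label{s:setup}

\subsection{Weight Functions}

A linear discriminant function gives a feature vector $x\in\R^d$ the score
$\alpha+\beta^\top x$. Following Eguchi and Copas \cite{eguchi}, a score $u$ incurs a
penalty $-U(u)$ in the minority class and $V(u)$ in the majority class, where
\begin{equation}\label{uv}
U'(u)=w(u),\qquad V'(u)=e^u w(u)
\end{equation}
for a weight function $w$. The constants of integration play no role. Logistic
regression has $w(u)=1/(1+e^u)$, and the AdaBoost loss has $w(u)$ proportional to
$e^{-u/2}$. As in \cite{gl}, we assume the following.

\begin{condition}[Convexity]\label{c:convex}
The function $w$ is positive and differentiable on $\R$, with $w'\le 0$ and $w+w'>0$.
\end{condition}

Thus $w$ is nonincreasing and $e^uw(u)$ is strictly increasing, so $-U$ is convex and
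$V$ is strictly convex.

\subsection{Empirical Loss}

The minority sample $x_1,\dots,x_n\in\R^d$, $n\ge1$, is fixed and has mean $\bar x$. The
majority observations $X_1,X_2,\dots$ are independent copies of a random vector $X$ with
distribution $F_0$. The coefficients are fitted by minimizing
\begin{equation}\label{loss}
\bar C_N(\alpha,\beta)=-\sum_{i=1}^n U(\alpha+\beta^\top x_i)
+\sum_{j=1}^N V(\alpha+\beta^\top X_j).
\end{equation}
To handle the intercept and slope together, we use the column vectors $z_i=(1,x_i)$,
$Z_j=(1,X_j)$, and $Z=(1,X)$ in $\R^{d+1}$. Norms are Euclidean.

\section{Existence of the Limit}
\label{s:existence}

Fix $\lambda\in[0,1)$. The limiting slope will be the solution of the tilting equation
\begin{equation}\label{tilt}
\frac{\E[X e^{(1-\lambda)\beta^\top X}]}{\E[e^{(1-\lambda)\beta^\top X}]}
=\frac{\sum_{i=1}^n x_i e^{-\lambda\beta^\top x_i}}{\sum_{i=1}^n e^{-\lambda\beta^\top x_i}}.
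\end{equation}
By a solution we mean any $\beta\in\R^d$ at which the expectations converge absolutely
and the two sides agree. To solve (\ref{tilt}), we use Owen's \cite{owen} notion of
overlap and an exponential moment.

\begin{definition}[Surrounding property]
Given $\epsilon,\delta>0$, we say that $F_0$ surrounds a point $x^*$ with parameters
$(\epsilon,\delta)$ if $\PR(\omega^\top(X-x^*)>\epsilon)>\delta$ for every unit vector
$\omega\in\R^d$.
\end{definition}

\begin{condition}[Surrounding minority mean]\label{c:surround}
There are $\epsilon,\delta>0$ such that $F_0$ surrounds $\bar x$ with parameters
$(\epsilon,\delta)$.
\end{condition}

This condition forces $\delta<1$. It also implies that $b^\top(X-\bar x)$ takes each sign
with positive probability whenever $b\ne0$. Hence $b^\top X$ is not a.s.\ constant, and
\begin{equation}\label{nondeg}
\PR(t^\top Z\neq0)>0\quad\text{for every nonzero } t\in\R^{d+1}.
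\end{equation}

\begin{condition}[Exponential moment]\label{c:moment}
$\E[e^{R\|X\|}]<\infty$, where
\[
R=\frac{\log(1/\delta)}{(1-\lambda)\epsilon}.
\]
\end{condition}

\begin{lemma}[Limiting slope]\label{l:limit}
Under Conditions~\ref{c:surround} and~\ref{c:moment}, equation (\ref{tilt}) has exactly
one solution $\beta_*$, and $\|\beta_*\|<R$.
\end{lemma}

We can remove the denominators in (\ref{tilt}) by adding an intercept. For
$\theta=(a,\beta)$, set
\begin{equation}\label{G}
G(\theta)=\E\bigl[e^{(1-\lambda)\theta^\top Z}Z\bigr]
-\sum_{i=1}^n e^{-\lambda\theta^\top z_i}z_i .
\end{equation}
The first coordinate of $G(a,\beta)$ vanishes precisely when $a$ equals
\begin{equation}\label{a}
a(\beta)=\log\frac{\sum_{i=1}^n e^{-\lambda\beta^\top x_i}}{\E[e^{(1-\lambda)\beta^\top X}]}.
\end{equation}
At this value of $a$, the two terms in (\ref{G}) have the same positive first coordinate.
Dividing by it shows that
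\begin{equation}\label{equiv}
\beta\text{ solves (\ref{tilt})}\quad\Longleftrightarrow\quad G(a(\beta),\beta)=0.
\end{equation}
We write $a_*=a(\beta_*)$ and $\theta_*=(a_*,\beta_*)$, so that $G(\theta_*)=0$.

\section{Convergence Under Infinite Imbalance}
\label{s:main}

\subsection{Main Result}

Our last condition ties the exponent $\lambda$ to the weight function.

\begin{condition}[Left tail]\label{c:ratio}
For each $s\in\R$, $w(u+s)/w(u)\to e^{-\lambda s}$ as $u\to-\infty$.
\end{condition}

To see how it enters, write $\alpha=a-\log N$ and $\theta=(a,\beta)$, and define
\[
L_N(\theta)=\frac{\bar C_N(a-\log N,\beta)}{w(-\log N)},\qquad
w_N(s)=\frac{w(s-\log N)}{w(-\log N)}.
\]
Minimizing $L_N$ is equivalent to minimizing $\bar C_N$. By (\ref{uv}),
\begin{equation}\label{grad}
\nabla L_N(\theta)=\frac1N\sum_{j=1}^N e^{\theta^\top Z_j}w_N(\theta^\top Z_j)Z_j
-\sum_{i=1}^n w_N(\theta^\top z_i)z_i .
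\end{equation}
The shift has turned the majority sum into an average. If we replace $w_N(s)$ by its limit
$e^{-\lambda s}$, then (\ref{grad}) becomes the sample version of (\ref{G}),
\begin{equation}\label{GN}
G_N(\theta)=\frac1N\sum_{j=1}^N e^{(1-\lambda)\theta^\top Z_j}Z_j
-\sum_{i=1}^n e^{-\lambda\theta^\top z_i}z_i .
\end{equation}
The next lemma bounds the error of this replacement in both sums, at every score. It is
an elementary relative of Potter's bounds for regularly varying functions (see Bingham,
Goldie, and Teugels \cite{bgt}).

\begin{lemma}[Rescaled weights]\label{l:weight}
Under Conditions~\ref{c:convex} and~\ref{c:ratio}, for every $c>1$ there are constants
$\kappa_N\to0$ such that
\begin{equation}\label{kappa}
(1+e^s)\,\bigl|w_N(s)-e^{-\lambda s}\bigr|\le\kappa_N e^{c|s|}\quad\text{for all } s\in\R .
\end{equation}
\end{lemma}

We can now state the convergence theorem.

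\begin{theorem}\label{t:main}
Let Conditions~\ref{c:convex}--\ref{c:ratio} hold for some $\lambda\in[0,1)$. Then, almost
surely, $\bar C_N$ has a unique minimizer $(\alpha_N,\beta_N)$ for all large $N$, and
\[
\alpha_N+\log N\to a_*,\qquad \beta_N\to\beta_* ,
\]
where $\beta_*$ is the unique solution of (\ref{tilt}) and $a_*=a(\beta_*)$. In particular,
$\alpha_N\to-\infty$ a.s.
\end{theorem}

The proof rests on one inequality. Almost surely, there are $m,\rho>0$ and $\Delta_N\to0$
such that, for all large $N$,
\begin{equation}\label{key}
t^\top\nabla L_N(\theta_*+t)\ \ge\ m\|t\|^2-\Delta_N\|t\|\qquad\text{whenever }\|t\|\le\rho .
\end{equation}
Within this ball, the loss therefore increases along every ray from $\theta_*$ once the
distance exceeds $\Delta_N/m$. By convexity, the minimizer lies within that distance of
$\theta_*$.

\subsection{The Theorem of Glasserman and Li}

Theorem~4.1 of \cite{gl} takes $U$ and $V$ to be particular antiderivatives in (\ref{uv}).
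It assumes Conditions~\ref{c:convex} and~\ref{c:surround} together with the following.
\begin{itemize}
\item[(a)] As $u\to-\infty$, $w(u)\sim e^{-\lambda u}h(u)$, where $\lambda\in[0,1)$ and $h$ is
positive and differentiable, with $-(1-\lambda)h<h'\le\lambda h$ and
$\liminf_{u\to-\infty}h'(u)/h(u)\ge0$. Moreover, there are $C,\xi>0$ such that each
$\epsilon'>0$ admits a $u_0<0$ with
\begin{equation}\label{h}
\left|\frac{h(u+s)}{h(u)}-1\right|\le\epsilon'\max\{C,e^{\xi|s|}\}
\quad\text{whenever } u,\,u+s\le u_0 .
\end{equation}
\item[(b)] $\E[e^{r\|X\|}]<\infty$ for some
$r>\max\{1,1-\lambda+\xi\}/((1-\lambda)\epsilon\delta)$.
\item[(c)] Either $w$ is bounded or $\limsup_{u\to\infty}V(u)/(e^uw(u))<\infty$.
\item[(d)] Each of $x_1,\dots,x_n$ is surrounded by $F_0$.
\end{itemize}

\begin{corollary}[Glasserman and Li \cite{gl}]\label{c:gl}
Under Conditions~\ref{c:convex} and~\ref{c:surround} and (a)--(d), we have
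$\alpha_N\to-\infty$ and $\beta_N\to\beta_*$ a.s., where $\beta_*$ is the unique solution of
(\ref{tilt}). If $\lambda=0$, then $\beta_*$ is the unique solution of
$\E[Xe^{\beta^\top X}]/\E[e^{\beta^\top X}]=\bar x$.
\end{corollary}

As we check in Appendix~\ref{s:proofgl}, (a) implies Condition~\ref{c:ratio} and (b) implies
Condition~\ref{c:moment}. Hypotheses (c) and (d) are not used.

\section{Examples}
\label{s:examples}

\subsection{Cases Outside the Original Hypotheses}

Suppose that one coordinate of the feature vector takes only the values $0$ and $1$, in both
classes. Then (d) fails, because $F_0$ has no mass where this coordinate is above $1$ or below
$0$. The minority mean can still be surrounded. For instance, let $d=1$, let $F_0$ be Bernoulli
with mean $p\in(0,1)$, and let the $x_i$ be binary with mean $q\in(0,1)$.
Conditions~\ref{c:surround} and~\ref{c:moment} hold, and (\ref{tilt}) gives the log odds ratio
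\[
\beta_*=\log\frac{q(1-p)}{p(1-q)}
\]
for every $\lambda$.

For a weight that violates (c), take $w(u)=1/(e^{\lambda u}+e^u)$ with $\lambda\in(0,1)$. Here
$\lambda<-w'/w<1$, and $w(u)\sim e^{-\lambda u}$ as $u\to-\infty$, so
Conditions~\ref{c:convex} and~\ref{c:ratio} hold. But $w$ is unbounded and $e^uw(u)\to1$ as
$u\to\infty$, so $V(u)/(e^uw(u))\to\infty$.

\subsection{The Intercept}

Corollary~B.1 of \cite{gl} bounds $\alpha_N+\log N$ from above, whereas Theorem~\ref{t:main}
gives its limit. We can compare this limit with the simulations in Section~6.1 of \cite{gl},
where $F_0$ is standard normal and the minority sample is $\{0,1\}$. In that setting,
\[
a_*=\log(1+e^{-\lambda\beta_*})-\tfrac12(1-\lambda)^2\beta_*^2 .
\]
For logistic regression, $\beta_*=1/2$ and $a_*\approx0.568$. For $\lambda=1/2$,
$\beta_*\approx0.802$ and $a_*\approx0.432$. At $N=10{,}000$, the values of $a_*-\log N$ are
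$-8.64$ and $-8.78$. Both match the average intercepts reported in Table~1 of \cite{gl}.

\section{Concluding Remarks}
\label{s:conc}

Two features of the argument account for its brevity. First, we use the quantitative
surrounding condition only to locate $\beta_*$, which is a deterministic problem. We therefore
never transfer that condition to the empirical distribution, and we need no preliminary bounds
on $\alpha_N$ or $\beta_N$. Those bounds are where \cite{gl} uses hypotheses (c) and (d).
Second, the estimate (\ref{kappa}) holds on the whole line, so there is no need to show that
all $N$ majority scores lie in the left tail of the weight function.

The sampling assumption enters only through the three limits in (\ref{slln}) below. By
Birkhoff's ergodic theorem, these limits also hold for a stationary ergodic majority sequence
with marginal distribution $F_0$, so Theorem~\ref{t:main} extends to that case with the same
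proof.

\appendix

\section{Proofs for Section~\ref{s:existence}}

For $\lambda=0$, Owen \cite{owen} characterizes the limiting slope as the minimizer of a convex
function. We use a version of that function suited to general $\lambda$.

\begin{proof}[Proof of Lemma~\ref{l:limit}]
For existence, consider
\[
\Phi(\beta)=\frac1{1-\lambda}\log\E\bigl[e^{(1-\lambda)\beta^\top(X-\bar x)}\bigr]
+\frac1\lambda\log\Bigl(\frac1n\sum_{i=1}^n e^{-\lambda\beta^\top(x_i-\bar x)}\Bigr),
\]
with the second term omitted if $\lambda=0$. By Condition~\ref{c:moment} and dominated
convergence, $\Phi$ is continuous on the ball $\|\beta\|\le R$ and differentiable in its
interior, where $\nabla\Phi$ is the left side of (\ref{tilt}) minus the right side. The second
term of $\Phi$ is nonnegative by Jensen's inequality. If $\|\beta\|=R$, then
Condition~\ref{c:surround} gives
\[
\E\bigl[e^{(1-\lambda)\beta^\top(X-\bar x)}\bigr]>\delta e^{(1-\lambda)\epsilon R}=1,
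\]
so $\Phi(\beta)>0=\Phi(0)$. The minimum of $\Phi$ over the ball is therefore attained at an
interior point $\beta_*$, which solves (\ref{tilt}).

For uniqueness, it suffices by (\ref{equiv}) to show that $G$ has at most one zero. If
$G(\theta)=G(\theta')=0$ and $t=\theta-\theta'$, then
\[
0=\E\Bigl[\bigl(e^{(1-\lambda)\theta^\top Z}-e^{(1-\lambda)\theta'^\top Z}\bigr)\,t^\top Z\Bigr]
+\sum_{i=1}^n\bigl(e^{-\lambda\theta'^\top z_i}-e^{-\lambda\theta^\top z_i}\bigr)\,t^\top z_i .
\]
Each term of the sum is nonnegative, and the integrand is positive unless $t^\top Z=0$. Hence
$t^\top Z=0$ a.s., and $t=0$ by (\ref{nondeg}).
\end{proof}

\section{Proofs for Section~\ref{s:main}}

\subsection{Proof of Lemma~\ref{l:weight}}

\begin{proof}
We have $w_N(0)=1$, and by Condition~\ref{c:convex}, $w_N(s)$ is nonincreasing while $e^sw_N(s)$
is increasing. Thus $w_N(s)$ lies between $1$ and $e^{-s}$ for every $s$, and so does
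$e^{-\lambda s}$. The left side of (\ref{kappa}) is therefore at most
\[
(1+e^s)\,|1-e^{-s}|=|e^s-e^{-s}|\le e^{|s|}.
\]
Let $\kappa_N$ be the smallest constant for which (\ref{kappa}) holds. For any $M>0$, considering
$|s|>M$ and $|s|\le M$ separately gives
\[
\kappa_N\le e^{-(c-1)M}+2\sup_{|s|\le M}\bigl|w_N(s)-e^{-\lambda s}\bigr| .
\]
The supremum tends to zero by Condition~\ref{c:ratio}, because monotone functions that converge
pointwise to a continuous limit converge uniformly on compact intervals. (Bound them by their
values on a fine finite grid.) Let $N\to\infty$ and then $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

\begin{proof}
By Lemma~\ref{l:limit}, we can choose $c>1$ and $\rho>0$ with $c(\|\beta_*\|+\rho)<R$. Let $B$ be
the closed ball of radius $\rho$ around $\theta_*$, and put
\[
H(z)=\max_{\theta\in B}e^{c|\theta^\top z|}.
\]
Then $1\le H(Z)\le e^{c(|a_*|+\rho)}e^{c(\|\beta_*\|+\rho)\|X\|}$, so
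$\E[H(Z)\|Z\|^2]<\infty$ by Condition~\ref{c:moment}. Since $\|Z\|\ge1$, the three averages below
have integrable summands, and the strong law of large numbers gives, a.s.,
\begin{equation}\label{slln}
\begin{gathered}
G_N(\theta_*)\to G(\theta_*)=0,\qquad
\frac1N\sum_{j=1}^N H(Z_j)\|Z_j\|\to\E\bigl[H(Z)\|Z\|\bigr],\\
\Sigma_N:=\frac1N\sum_{j=1}^N\frac{Z_jZ_j^\top}{H(Z_j)}\to\E\Bigl[\frac{ZZ^\top}{H(Z)}\Bigr].
\end{gathered}
\end{equation}
Fix a sample path on which these limits hold; the rest of the proof is deterministic. The last
limit is positive definite by (\ref{nondeg}). Hence there is an $m>0$ such that
$(1-\lambda)\Sigma_N\succeq mI$, in the positive semidefinite order, for all large $N$. We consider
only such $N$.

\emph{Step 1: replacing the weight.} Subtract (\ref{GN}) from (\ref{grad}) and apply
Lemma~\ref{l:weight} to each term. This gives
\[
\sup_{\theta\in B}\|\nabla L_N(\theta)-G_N(\theta)\|
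\le\kappa_N\Bigl(\frac1N\sum_{j=1}^N H(Z_j)\|Z_j\|+\sum_{i=1}^n H(z_i)\|z_i\|\Bigr).
\]
By the first two limits in (\ref{slln}), it follows that
\[
\Delta_N:=\|G_N(\theta_*)\|+\sup_{\theta\in B}\|\nabla L_N(\theta)-G_N(\theta)\|\to0 .
\]

\emph{Step 2: the gradient inequality.} For $\theta\in B$ we have
$e^{(1-\lambda)\theta^\top z}\ge1/H(z)$, so the Jacobian of $G_N$ at $\theta$ satisfies
\[
\frac{1-\lambda}N\sum_{j=1}^N e^{(1-\lambda)\theta^\top Z_j}Z_jZ_j^\top
+\lambda\sum_{i=1}^n e^{-\lambda\theta^\top z_i}z_iz_i^\top
\ \succeq\ (1-\lambda)\Sigma_N\ \succeq\ mI .
\]
For $\|t\|\le\rho$, integrating along the segment from $\theta_*$ to $\theta_*+t$ yields
\[
t^\top G_N(\theta_*+t)\ge t^\top G_N(\theta_*)+m\|t\|^2 .
\]
By the Cauchy--Schwarz inequality and the definition of $\Delta_N$, this implies (\ref{key}).

\emph{Step 3: locating the minimizer.} Let $\theta_N=\theta_*+t_N$ minimize $L_N$ over the compact
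ball $B$. Moving from $\theta_N$ toward $\theta_*$ cannot decrease $L_N$, so
$t_N^\top\nabla L_N(\theta_N)\le0$. By (\ref{key}),
\[
\|t_N\|\le\Delta_N/m\to0 .
\]
For large $N$, then, $\theta_N$ is interior to $B$ and $\nabla L_N(\theta_N)=0$. Now $-U$ is convex,
$V$ is strictly convex, and $Z_1,\dots,Z_N$ span $\R^{d+1}$ because $\Sigma_N$ is positive definite.
Thus $L_N$ is strictly convex on $\R^{d+1}$, and $\theta_N$ is its unique global minimizer. Undoing
the shift, $\bar C_N$ has a unique minimizer $(\alpha_N,\beta_N)$, and
\[
(\alpha_N+\log N,\ \beta_N)=\theta_N\to\theta_*=(a_*,\beta_*). \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{c:gl}}
\label{s:proofgl}

\begin{proof}
For fixed $s$, (\ref{h}) gives $h(u+s)/h(u)\to1$ as $u\to-\infty$. Since
$w(u)\sim e^{-\lambda u}h(u)$, Condition~\ref{c:ratio} follows. The exponent in (b) satisfies
\[
r>\frac{1/\delta}{(1-\lambda)\epsilon}>\frac{\log(1/\delta)}{(1-\lambda)\epsilon}=R,
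\]
so Condition~\ref{c:moment} holds, and Theorem~\ref{t:main} applies. When $\lambda=0$, the right
side of (\ref{tilt}) is $\bar x$.
\end{proof}

\end{document}
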